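# A Short Convergence Proof for AdamBO under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamBO is a single-loop method for stochastic bilevel optimization that runs Adam at the upper level and SGD at the lower level. Gong, Hao and Liu showed that, with high probability, it finds an $\epsilon$-stationary point in $\widetilde O(\epsilon^{-4})$ oracle calls, even when the upper-level function has unbounded smoothness. We give a short, self-contained proof of this theorem. The lower-level error and the momentum error both satisfy linear recursions, so the noise can be subtracted from them exactly. One concentration lemma bounds both noise terms. What remains is controlled by a single scalar, the discounted length of the upper-level path, and is absorbed by the descent inequality. The proof needs no randomness decoupling, virtual momentum, stopping time or separate warm-start analysis.

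## 1. Introduction

Adam (Kingma & Ba, 2014) is a standard optimizer for recurrent networks and transformers, whose curvature can grow with the gradient norm (Zhang et al., 2020). Meta-learning with such models leads to the bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y), \tag{1}
$$

where $g$ is strongly convex in $y$, while $f$ may be nonconvex and need not have a Lipschitz gradient.

Gong, Hao and Liu (2025), cited below as GHL, proposed AdamBO for (1) and established its $\widetilde O(\epsilon^{-4})$ oracle complexity. Their analysis takes more than thirty auxiliary statements. Much of it deals with one feedback loop: the lower-level error biases the hypergradient, the hypergradient determines the Adam step, and the step moves the lower-level solution. This suggests a question: **can the feedback between the two levels be handled without any probabilistic argument?**

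We show that it can. Our contributions are as follows.

- We prove the main theorem of GHL from the assumptions, with explicit constants, using five short lemmas and an induction. Appendices A–C contain the whole proof.
- Only one lemma is probabilistic, and the length of the Adam step does not appear in it. It covers the warm start, the lower-level iterates and the bias-corrected momentum.
- As a supplement, Appendix D extends the argument to arbitrarily small learning rates and removes the $\log(1/\epsilon)$ factors from the number of iterations.

## 2. Related Work

**Analyses of Adam.** Guo et al. (2021) analyze Adam-style methods in expectation when the adaptive step sizes are bounded above and below. Their descent inequality keeps a negative term that pays for tracking errors, and Lemma 4.5 uses the same device. Li et al. (2023) treat generalized smoothness by confining the iterates to a sublevel set on which the gradient is bounded. We take this idea, and the recursive form of the bias correction, from them. Jin et al. (2026) allow weaker noise assumptions in the single-level setting.

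**Bilevel Optimization.** The Neumann estimator goes back to Ghadimi & Wang (2018). Hao et al. (2024) introduced the present smoothness model and proved Lemma A.1(a), which we reprove. They and Gong et al. (2024) use normalized steps, whose length is known in advance. The closest work is GHL, and we know of no other proof of its theorem. GHL also has a journal version; our comparisons and numbering refer only to the arXiv version.

**Stochastic Tracking.** Splitting a tracking error into noise and lag is classical in adaptive filtering (Guo & Ljung, 1995; Aguech et al., 2000). Cutkosky & Mehta (2020) use such a split for momentum, and Liu et al. (2023) combine it with an induction on a high-probability event. Recursions for moment generating functions appear in Harvey et al. (2019) and Cutler et al. (2023), and Lemma 4.2 is of this type. GHL apply such a recursion to the full lower-level error. We apply it after the drift has been removed.

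## 3. Preliminaries, Notations and Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_H^2=v^\top Hv$. Squares and square roots of vectors are coordinate-wise. The objectives are $f=\mathbb E f_\xi$ and $g=\mathbb E g_\zeta$, and all samples are independent.

**Definition 3.1** (Hao et al., 2024). Let $R=(L_{x,1}^2+L_{y,1}^2)^{-1/2}$. We call $f$ *$(L_{x,0},L_{x,1},L_{y,0},L_{y,1})$-smooth*, with positive constants, if $\|z-z'\|\le R$ implies

$$
\begin{aligned}
\|\nabla_xf(z)-\nabla_xf(z')\|&\le(L_{x,0}+L_{x,1}\|\nabla_xf(z)\|)\|z-z'\|,\\
\|\nabla_yf(z)-\nabla_yf(z')\|&\le(L_{y,0}+L_{y,1}\|\nabla_yf(z)\|)\|z-z'\|.
\end{aligned}
$$

**Assumption 3.2.** (i) $f$ is $C^1$ and satisfies Definition 3.1. (ii) $\|\nabla_yf(x,y^*(x))\|\le l_{f,0}$ for all $x$. (iii) $g$ is $C^2$, jointly $l_{g,1}$-smooth and $\mu$-strongly convex in $y$. (iv) $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz. (v) $\Phi\ge\Phi^*>-\infty$.

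**Assumption 3.3.** The sampled first and second derivatives are unbiased. At every point, $\|\nabla_xf_\xi-\nabla_xf\|\le\sigma_f$, $\|\nabla_yf_\xi-\nabla_yf\|\le\sigma_f$, and

$$
\Pr(\|\nabla_yg_\zeta-\nabla_yg\|\ge s)\le2\exp(-2s^2/\sigma_{g,1}^2)\qquad(s\ge0).
$$

**Assumption 3.4.** Every $g_\zeta$ satisfies Assumption 3.2(iii).

**Remark:** GHL describe their Assumption 3.4(ii) as giving each realization the properties of $g$, but the printed list omits strong convexity. Their proof uses it to bound the Neumann series (their Lemma B.12), so we state it. Appendix E shows that it cannot be omitted. We do not need their remaining conditions: per-sample smoothness of $f$, per-sample Lipschitz Hessians, and the noise bound $\sigma_{g,2}$.

Put $\kappa=l_{g,1}/\mu\ge1$ and $M=\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}$, so that $\|M\|\le\kappa$. By the implicit function theorem, $y^*$ has Jacobian $-M^\top$. Hence $y^*$ is $\kappa$-Lipschitz and

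$$
\nabla\Phi(x)=(\nabla_xf-M\nabla_yf)(x,y^*(x)).
$$

The hypergradient estimator is the following, with all derivatives evaluated at $(x,y)$:

$$
h(x,y)=\nabla_xf_\xi-\nabla^2_{xy}g_{\zeta^{(0)}}\,P\,\nabla_yf_\xi,\qquad
P=\frac1{l_{g,1}}\sum_{q=0}^{Q-1}\prod_{j=1}^q\Big(I-\frac{\nabla^2_{yy}g_{\zeta^{(q,j)}}}{l_{g,1}}\Big).
$$

Let $\Delta_1=\Phi(x_1)-\Phi^*$ and $L_y=L_{y,0}+L_{y,1}l_{f,0}$. The constants $L_0,L_1,r,C_L$ below agree with those of GHL:

$$
L_0=\sqrt{1+\kappa^2}\Big(L_{x,0}+\kappa l_{f,0}L_{x,1}+\kappa L_y+\frac{(1+\kappa)l_{g,2}l_{f,0}}\mu\Big),\qquad L_1=\sqrt{1+\kappa^2}\,L_{x,1},
$$

$$
r=\frac R{\sqrt{1+\kappa^2}},\qquad C_L=L_1r\le1,\qquad \sigma=(1+\kappa)\sigma_f+2\kappa(l_{f,0}+L_yr).
$$

## 4. AdamBO and Convergence Analysis

### 4.1 Algorithm and Technique Overview

**Algorithm (AdamBO, due to GHL).** Fix $\lambda>0$. Starting from $y_{\rm init}$, take $T_0$ SGD steps of size $\gamma$ on $g(x_1,\cdot)$ to obtain $y_1$. Then, for $t=1,\dots,T$, draw $h_t=h(x_t,y_t)$ and set

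$$
\hat m_t=\frac{\sum_{j=1}^t(1-\beta)^{t-j}h_j}{\sum_{j=1}^t(1-\beta)^{t-j}},\qquad
\hat v_t=\frac{\sum_{j=1}^t(1-\beta_{\rm sq})^{t-j}h_j^2}{\sum_{j=1}^t(1-\beta_{\rm sq})^{t-j}},\qquad
H_t=\operatorname{diag}\Big(\frac\eta{\sqrt{\hat v_t}+\lambda}\Big),
$$

$$
x_{t+1}=x_t-H_t\hat m_t,\qquad y_{t+1}=y_t-\gamma\nabla_yg_{\zeta_t}(x_t,y_t).
$$

Here $\hat m_t$ and $\hat v_t$ are Adam's bias-corrected moments, written as weighted averages.

**Main Challenges.** The lower level follows a target that moves by a random amount, and this amount depends on earlier lower-level noise. Squaring the error at the outset mixes noise with drift. The whole feedback loop must then be carried inside an exponential moment.

**Technique Overview.** We subtract the noise before squaring. With an averaged Hessian, the lower-level error satisfies a linear recursion whose coefficient is a contraction determined by the past. Passing the noise alone through these contractions gives a sequence that is small however $x_t$ moves. The same holds for the momentum. The triangle inequality bounds both remainders in terms of the *discounted path length*

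$$
D_1=0,\qquad D_{t+1}=(1-\beta/2)D_t+s_t,\qquad\text{where } s_t=\|x_{t+1}-x_t\|. \tag{2}
$$

Finally, $\sum D_t^2\le4\beta^{-2}\sum s_t^2$, and the descent inequality contains a negative multiple of $\sum s_t^2$ large enough to cancel this contribution.

### 4.2 Main Results

Fix $C_2\ge18$ and

$$
G\ge\max\Big\{\lambda,\ \sigma,\ \frac{L_0}{L_1},\ \sqrt{\frac{8\Delta_1L_0}{C_L}},\ \frac{8\Delta_1L_1}{C_L}\Big\}. \tag{3}
$$

Set $L=L_0+L_1G$, $\psi=C_LG^2/(2L)$ and $K=4\sigma+\kappa l_{f,0}+9L\sigma_{g,1}/l_{g,1}$. Take positive constants

$$
c_1\le\min\Big\{\frac1{2\kappa},\ \Big(\frac{\mu r}{18\sigma_{g,1}}\Big)^2,\ \frac1{6C_2GK^2}\Big\},\qquad
c_2\le\min\Big\{\frac r{20\kappa G},\ \frac\psi{12K^2}\Big\}. \tag{4}
$$

**Theorem 4.1.** *Let Assumptions 3.2–3.4 hold, and let $\epsilon>0$, $\delta\in(0,1)$ and $\beta_{\rm sq}\in[0,1]$. Suppose that*

$$
0<\beta\le\frac{c_1\min\{1,\lambda\epsilon^2\}}\Lambda,\qquad\gamma=\frac{2\beta}\mu,\qquad0<\eta\le\frac{c_2\lambda\beta}\Lambda,\qquad
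T=\Big\lceil\max\Big\{\frac1{\beta^2},\frac{C_2\Delta_1G}{\eta\epsilon^2}\Big\}\Big\rceil
$$

*for some $\Lambda\ge\ln(2eT/\delta)$, and that $Q$ and $T_0$ satisfy*

$$
(1-1/\kappa)^{2Q}\le\beta,\qquad(1-\beta)^{T_0}\|y_{\rm init}-y^*(x_1)\|^2\le\beta\sigma_{g,1}^2/\mu^2.
$$

*Then, with probability at least $1-\delta$,*

$$
\max_{1\le t\le T}\|\nabla\Phi(x_t)\|\le G\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\|\nabla\Phi(x_t)\|^2\le\epsilon^2.
$$

**Remark 1 (complexity).** For small $\epsilon$, take $\beta$ and $\eta$ equal to their upper bounds. Then $T=O(\Lambda^2\lambda^{-2}\epsilon^{-4})$, so a large constant multiple of $\ln(2/(\epsilon\delta))$ is a valid $\Lambda$. This gives $\beta,\gamma,\eta=\widetilde\Theta(\epsilon^2)$, and we may take $Q=\widetilde\Theta(1)$ and $T_0=\widetilde\Theta(\epsilon^{-2})$. The number of oracle calls is $O(T_0+Q^2T)=\widetilde O(\epsilon^{-4})$, independent of the dimension.

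This is Theorem 4.1 of GHL. Their statement omits the square on the gradient norm, a misprint: the last display of their proof has it.

**Remark 2 (the detailed parameters of GHL).** Every $G$ allowed in their Theorem D.12, with $C_1\ge8$, satisfies (3), since their constants obey $C_{\phi,1}\ge L_0$ and $C_{\phi,0}+\sigma_\phi\ge\sigma$. For $\epsilon\le G$, their choices of $\beta,\gamma,\eta,Q,T_0,T$ satisfy ours, with $\Lambda$ a constant multiple of their $\ln C_\beta$. For larger $\epsilon$ our second conclusion follows from the first, and a cap on $\beta$ is needed to keep $\gamma$ a stable step size, as their lemmas also require.

Their Theorem D.12 formally permits arbitrarily small $\eta$, although their proof needs $\ln(4eT/\delta)\le\ln C_\beta$. Appendix D covers that range too. Their further restriction $\eta\lesssim\lambda^{3/2}\beta/(L\sqrt G)$ is not needed.

### 4.3 Proof Sketch

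We state the four main lemmas here and prove them in Appendices B and C. The parameters are those of Theorem 4.1. From (3), (4) and $\Lambda\ge1$ we have

$$
Lr\le2G,\qquad\Delta_1\le\psi/2,\qquad\gamma\le1/l_{g,1},\qquad\eta\le\lambda\beta/(10L). \tag{5}
$$

Number the warm-start steps $t=1-T_0,\dots,0$, with $x_t=x_1$ during these steps. Let $\mathcal F_t$ be generated by all samples drawn before step $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $y_t^*=y^*(x_t)$.

Put $\alpha_t=1/\sum_{j=0}^{t-1}(1-\beta)^j$. Then $\alpha_1=1$, $\alpha_t\ge\beta$, $1/\alpha_t\le1+1/\alpha_{t-1}$, and

$$
\hat m_t=(1-\alpha_t)\hat m_{t-1}+\alpha_th_t.
$$

Since $(1-\beta)^t\le1/(1+\beta t)$, we have $\alpha_t\le\beta+1/t$. With $T\ge\beta^{-2}$, this gives

$$
\sum_{t=1}^T\alpha_t\le\beta T+2\sqrt T\le3\beta T. \tag{6}
$$

#### 4.3.1 Filtered Noise Lemma

**Lemma 4.2 (Filtered Noise).** *Let $a_t\in(0,1]$ be deterministic, with $1/a_t\le1+1/a_{t-1}$ for $t\ge2$. Let $A_t$ be $\mathcal F_t$-measurable matrices with $\|A_t\|\le1-a_t$. Let $n_t$ be $\mathcal F_{t+1}$-measurable vectors with $\mathbb E_tn_t=0$ and $\mathbb E_t\exp(\|n_t\|^2/s^2)\le e$. If $u_0=0$ and $u_t=A_tu_{t-1}+a_tn_t$, then*

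$$
\mathbb E\exp\Big(\frac{\|u_t\|^2}{16s^2a_t}\Big)\le e\qquad\text{for all }t\ge1.
$$

**Remark:** The matrices may depend on the past in any way. There is thus no need to freeze the upper-level sequence, as the decoupling lemma of GHL does.

#### 4.3.2 Applications of the Lemma and Remaining Proof

We apply Lemma 4.2 once at each level. For the lower level, define

$$
A_t=I-\gamma\int_0^1\nabla^2_{yy}g\big(x_t,y_t^*+\theta(y_t-y_t^*)\big)\,d\theta,\qquad
n_t^y=\frac{(\nabla_yg-\nabla_yg_{\zeta_t})(x_t,y_t)}\mu.
$$

By (5), $\|A_t\|\le1-\mu\gamma=1-2\beta$. For the upper level, define

$$
n_t^x=(h_t-\mathbb E_th_t)\,\mathbf 1\{\|y_t-y_t^*\|\le r\}.
$$

Starting from $u_{-T_0}=0$ and $w_0=0$, let

$$
u_t=A_tu_{t-1}+2\beta n_t^y,\qquad w_t=(1-\alpha_t)w_{t-1}+\alpha_tn_t^x. \tag{7}
$$

The next three lemmas hold on every sample path.

**Lemma 4.3 (Lower-Level Error).** *For $t\ge1$, put $\rho_t=\|u_{t-1}\|+\sqrt\beta\,\sigma_{g,1}/\mu$. Then*

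$$
\|y_t-y_t^*\|\le\rho_t+\kappa D_t.
$$

**Lemma 4.4 (Momentum Error).** *Suppose that $s_t\le r$ for $1\le t<k$, and that for $1\le t\le k$ and some numbers $b_t$,*

$$
\|\nabla\Phi(x_t)\|\le G,\qquad\|h_t-n_t^x-\nabla\Phi(x_t)\|\le b_t+LD_t.
$$

*Let $\bar b_1=b_1$ and $\bar b_t=(1-\alpha_t)\bar b_{t-1}+\alpha_tb_t$. Then for $1\le t\le k$,*

$$
\|\hat m_t-\nabla\Phi(x_t)\|\le\|w_t\|+\bar b_t+2LD_t.
$$

**Lemma 4.5 (Descent).** *Suppose that for $1\le t\le k$ and some numbers $\nu_t$, we have $\|\nabla\Phi(x_t)\|\le G$, $s_t\le r$ and $\|\hat m_t-\nabla\Phi(x_t)\|\le\nu_t+2LD_t$. Then*

$$
\Phi(x_{k+1})-\Phi^*+\frac12\sum_{t=1}^k\|\nabla\Phi(x_t)\|_{H_t}^2+\frac\lambda{4\eta}\sum_{t=1}^ks_t^2\le\Delta_1+\frac\eta\lambda\sum_{t=1}^k\nu_t^2.
$$

**Remark:** The feedback between the levels passes through $D_t$, which is absent from this conclusion. When the two sequences in (7) are small, the right-hand side is at most $\psi$. The next iterate then lies in a sublevel set where $\|\nabla\Phi\|\le G$, and Theorem 4.1 follows by induction on $k$.

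## 5. Conclusion

The convergence of AdamBO follows from one concentration bound for noise passed through contractions, together with a deterministic descent argument. The only property of $\hat v_t$ that we use is that it is a weighted average of $h_1^2,\dots,h_t^2$. As in GHL, the complexity is polynomial in $1/\lambda$, and we do not remove that dependence.

## Appendix A. Technical Lemma

Versions of these estimates appear in Hao et al. (2024), Li et al. (2023) and GHL. We obtain the smoothness and bias bounds from a single identity.

**Lemma A.1.**

*(a) If $\|x'-x\|\le r$, then $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le(L_0+L_1\|\nabla\Phi(x)\|)\|x'-x\|$, and*

$$
\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac12(L_0+L_1\|\nabla\Phi(x)\|)\|x'-x\|^2.
$$

*(b) If $\Phi(x)-\Phi^*\le\psi$, then $\|\nabla\Phi(x)\|\le G$.*

*(c) If $\|y-y^*(x)\|\le r$, then $h=h(x,y)$ satisfies $\|h-\mathbb Eh\|\le\sigma$. If also $\|\nabla\Phi(x)\|\le G$, then*

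$$
\|\mathbb Eh-\nabla\Phi(x)\|\le\frac L\kappa\|y-y^*(x)\|+\kappa l_{f,0}\sqrt\beta\qquad\text{and}\qquad\|h\|\le5G.
$$

*Proof.* Let $z^*=(x,y^*(x))$ and $\|z-z^*\|\le R$. For any matrix $W$ with $\|W\|\le\kappa$,

$$
\begin{aligned}
\nabla_xf(z)-W\nabla_yf(z)-\nabla\Phi(x)
={}&[\nabla_xf(z)-\nabla_xf(z^*)]-W[\nabla_yf(z)-\nabla_yf(z^*)]\\
&-[W-M(z^*)]\nabla_yf(z^*).
\end{aligned}
$$

We have $\|\nabla_xf(z^*)\|\le\|\nabla\Phi(x)\|+\kappa l_{f,0}$. The inverse Hessian is $(l_{g,2}/\mu^2)$-Lipschitz, so $M$ is $((1+\kappa)l_{g,2}/\mu)$-Lipschitz. Therefore

$$
\|\nabla_xf(z)-W\nabla_yf(z)-\nabla\Phi(x)\|\le\frac{L_0+L_1\|\nabla\Phi(x)\|}{\sqrt{1+\kappa^2}}\|z-z^*\|+l_{f,0}\|W-M(z)\|. \tag{8}
$$

(a) Apply (8) with $z=(x',y^*(x'))$ and $W=M(z)$, using $\|z-z^*\|\le\sqrt{1+\kappa^2}\|x'-x\|\le R$. Integration along the segment from $x$ to $x'$ gives the second claim.

(b) Suppose that $a=\|\nabla\Phi(x)\|>G$. Move a distance $s=C_LG/L\le r$ against the gradient. By (a), $\Phi$ decreases by at least $sa-(L_0+L_1a)s^2/2$. This expression is strictly increasing in $a$, because $L_1s\le1$. It therefore exceeds $sG-Ls^2/2\ge sG/2=\psi$, contradicting $\Phi\ge\Phi^*$.

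(c) Let $z=(x,y)$. Each factor in $P$ has norm at most $1-1/\kappa$, so $\|P\|\le1/\mu$ and $\|\nabla^2_{xy}g_{\zeta^{(0)}}P\|\le\kappa$. By independence and summation of the geometric series,

$$
\mathbb Eh=\nabla_xf(z)-W\nabla_yf(z),\qquad W=M(z)\big[I-(I-\nabla^2_{yy}g(z)/l_{g,1})^Q\big].
$$

Here $\|W\|\le\kappa$ and $\|W-M(z)\|\le\kappa\sqrt\beta$, so (8) gives the bias bound. Since $\|\nabla_yf(z)\|\le l_{f,0}+L_yr$,

$$
\|h-\mathbb Eh\|\le\sigma_f+\kappa(\sigma_f+\|\nabla_yf(z)\|)+\kappa\|\nabla_yf(z)\|\le\sigma.
$$

Finally, $\|h\|\le G+\sigma+Lr+\kappa l_{f,0}\le5G$, by (5) and $\kappa l_{f,0}\le\sigma\le G$. ∎

## Appendix B. Proof of the Filtered Noise Lemma (Lemma 4.2)

By scaling, assume $s=1$. We first recall a standard bound (see Lan et al., 2012): for every $\mathcal F_t$-measurable vector $v$,

$$
\mathbb E_te^{\langle v,n_t\rangle}\le e^{\|v\|^2}. \tag{9}
$$

If $\|v\|\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. If $\|v\|>1$, it follows from $\langle v,n_t\rangle\le(\|v\|^2+\|n_t\|^2)/2$ and Jensen's inequality.

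Let $X_0=0$ and $X_t=\|u_t\|^2/(16a_t)$. With $a=a_t$ and $v=A_tu_{t-1}$,

$$
X_t=\frac{\|v\|^2}{16a}+\frac{\langle v,n_t\rangle}8+\frac{a\|n_t\|^2}{16}.
$$

The Cauchy–Schwarz inequality, (9) and Jensen's inequality give

$$
\mathbb E_te^{X_t}\le e^{\|v\|^2/(16a)}\big(e^{\|v\|^2/16}\big)^{1/2}\big(e^{a/8}\big)^{1/2}
=\exp\Big(\Big(1+\frac a2\Big)\frac{\|v\|^2}{16a}+\frac a{16}\Big).
$$

We have $\|v\|^2/(16a)\le(1-a)X_{t-1}$. This is trivial for $t=1$, and otherwise follows from $\|v\|\le(1-a)\|u_{t-1}\|$ and $(1-a)/a\le1/a_{t-1}$. Since $(1+a/2)(1-a)\le1-a/2$, taking expectations and using Jensen's inequality yields

$$
\mathbb Ee^{X_t}\le e^{a/16}\big(\mathbb Ee^{X_{t-1}}\big)^{1-a/2}.
$$

By induction, $\mathbb Ee^{X_t}\le e$. ∎

## Appendix C. Convergence Analysis of AdamBO

Write $\nabla_t=\nabla\Phi(x_t)$.

### C.1 Proof of Lemma 4.3

Since $\nabla_yg(x_t,y_t^*)=0$, the fundamental theorem of calculus turns the SGD step into

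$$
y_{t+1}-y_t^*=A_t(y_t-y_t^*)+2\beta n_t^y.
$$

Subtracting (7), we see that $q_t=y_t-y_t^*-u_{t-1}$ satisfies

$$
q_{t+1}=A_tq_t+y_t^*-y_{t+1}^*.
$$

During the warm start $y_t^*$ is constant, so

$$
\|q_1\|\le(1-2\beta)^{T_0}\|y_{\rm init}-y_1^*\|\le\sqrt\beta\,\sigma_{g,1}/\mu.
$$

Afterwards, $\|q_{t+1}\|\le(1-2\beta)\|q_t\|+\kappa s_t$. Comparison with (2) gives $\|q_t\|\le\|q_1\|+\kappa D_t$. ∎

### C.2 Proof of Lemma 4.4

Let $e_t=\hat m_t-\nabla_t-w_t$. We show by induction that $\|e_t\|\le\bar b_t+2LD_t$. For $t=1$ this is the hypothesis. For $t\ge2$,

$$
e_t=(1-\alpha_t)(e_{t-1}+\nabla_{t-1}-\nabla_t)+\alpha_t(h_t-n_t^x-\nabla_t).
$$

By Lemma A.1(a) and the inductive bound,

$$
\|e_t\|\le\bar b_t+L\big[(1-\alpha_t)(2D_{t-1}+s_{t-1})+\alpha_tD_t\big].
$$

Since $\alpha_t\ge\beta$, we have $1-\alpha_t\le(1-\alpha_t/2)(1-\beta/2)$. By (2), the bracket is therefore at most $(1-\alpha_t/2)\,2D_t+\alpha_tD_t=2D_t$. ∎

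### C.3 Proof of Lemma 4.5

Lemma A.1(a) and the polarization identity give

$$
\Phi(x_{t+1})-\Phi(x_t)\le\tfrac12\|\hat m_t-\nabla_t\|_{H_t}^2-\tfrac12\|\nabla_t\|_{H_t}^2-\tfrac12\|\hat m_t\|_{H_t}^2+\tfrac L2s_t^2.
$$

Since $H_t\preceq(\eta/\lambda)I$, we have $\|\hat m_t\|_{H_t}^2\ge(\lambda/\eta)s_t^2$. Hence

$$
\Phi(x_{t+1})-\Phi(x_t)+\frac12\|\nabla_t\|_{H_t}^2\le\frac\eta\lambda\big(\nu_t^2+4L^2D_t^2\big)-\Big(\frac\lambda{2\eta}-\frac L2\Big)s_t^2. \tag{10}
$$

By convexity, (2) implies $D_{t+1}^2\le(1-\beta/2)D_t^2+(2/\beta)s_t^2$. Summing,

$$
D_{k+1}^2+\frac\beta2\sum_{t=1}^kD_t^2\le\frac2\beta\sum_{t=1}^ks_t^2. \tag{11}
$$

Now sum (10) over $t\le k$ and insert (11). By (5), the coefficient of $\sum s_t^2$ on the right is

$$
\frac\lambda\eta\Big(\frac{16\eta^2L^2}{\lambda^2\beta^2}+\frac{\eta L}{2\lambda}-\frac12\Big)\le\frac\lambda\eta\Big(\frac{16}{100}+\frac1{20}-\frac12\Big)\le-\frac\lambda{4\eta}.\qquad∎
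$$

### C.4 Proof of Theorem 4.1

**The good event.** Both $n_t^y$ and $n_t^x$ have conditional mean zero; for $n_t^x$, note that the indicator is $\mathcal F_t$-measurable. With $s=\sqrt2\,\sigma_{g,1}/\mu$, Assumption 3.3 gives

$$
\mathbb E_te^{\|n_t^y\|^2/s^2}\le1+\int_1^\infty2v^{-4}\,dv<e.
$$

Lemma A.1(c) gives $\|n_t^x\|\le\sigma$. So Lemma 4.2 applies to $u$ with $a_t=2\beta$, and to $w$ with $a_t=\alpha_t$ and $s=\sigma$. By Markov's inequality, each of the $2T$ bounds

$$
\|u_{t-1}\|\le\frac{8\sigma_{g,1}}\mu\sqrt{\beta\Lambda},\qquad\|w_t\|\le4\sigma\sqrt{\alpha_t\Lambda}\qquad(1\le t\le T)
$$

fails with probability at most $e^{1-\Lambda}\le\delta/(2T)$. Fix an outcome on which they all hold. Then, by (4),

$$
\rho_t\le\rho:=9\sigma_{g,1}\sqrt{\beta\Lambda}/\mu\le r/2\qquad(1\le t\le T).
$$

The rest of the proof is deterministic.

**The total error.** Let $N=3K^2\Lambda\eta\beta T/\lambda$. Since $T$ is at most twice the maximum that defines it, (4) and (5) give

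$$
N\le6K^2\max\{c_2,\ c_1C_2G\Delta_1\}\le\psi/2. \tag{12}
$$

**Induction.** Call $t$ *good* if $\Phi(x_t)-\Phi^*\le\psi$ and $\kappa D_t\le r/2$. The index $1$ is good. Suppose that $1,\dots,k$ are good, where $k\le T$.

For $t\le k$, Lemmas A.1(b) and 4.3 give $\|\nabla_t\|\le G$ and $\|y_t-y_t^*\|\le\rho+\kappa D_t\le r$. In particular, $h_t-n_t^x=\mathbb E_th_t$. By Lemma A.1(c),

$$
\|h_t\|\le5G,\qquad\|h_t-n_t^x-\nabla_t\|\le b+LD_t,\qquad\text{where }b=L\rho/\kappa+\kappa l_{f,0}\sqrt\beta.
$$

As $\hat m_t$ and $\hat v_t$ are weighted averages and $\lambda\le G$, it follows that

$$
H_t\succeq\frac\eta{6G}I,\qquad s_t\le\frac{5G\eta}\lambda\le\frac{\beta r}{4\kappa}\le r.
$$

Apply Lemma 4.4 with $b_t=b$. Since $\|w_t\|+b\le K\sqrt{\alpha_t\Lambda}$, we may then apply Lemma 4.5 with $\nu_t=K\sqrt{\alpha_t\Lambda}$. Using (5), (6) and (12), we obtain

$$
\Phi(x_{k+1})-\Phi^*+\frac\eta{12G}\sum_{t=1}^k\|\nabla_t\|^2\le\Delta_1+N\le\psi. \tag{13}
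$$

Also, $\kappa D_{k+1}\le(1-\beta/2)r/2+\beta r/4=r/2$. Thus $k+1$ is good.

**Final bound.** All indices up to $T+1$ are good, so $\|\nabla_t\|\le G$ throughout. Taking $k=T$ in (13) gives

$$
\frac1T\sum_{t=1}^T\|\nabla_t\|^2\le\frac{12G\Delta_1}{\eta T}+\frac{36GK^2\Lambda\beta}\lambda\le\frac{12+6}{C_2}\,\epsilon^2\le\epsilon^2.\qquad∎
$$

## Appendix D. Removing the Dependence on $\log T$

This appendix is not needed for Theorem 4.1. It replaces the union bound by a moment bound.

**Theorem D.1.** *For sufficiently small $c_1,c_2$, independent of $\epsilon$ and $\delta$, Theorem 4.1 holds for every $\Lambda\ge\ln(e/\delta)$.*

Thus $\beta$ and $\eta$ may be arbitrarily small. At their upper bounds, and for $\lambda\epsilon^2\le1$, we get $T=O(\lambda^{-2}\epsilon^{-4}\ln^2(e/\delta))$.

*Proof.* Below, $C$ denotes constants depending only on $G$ and the constants in the assumptions. Good indices are defined as in C.4.

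**Bounds at a good index.** A move of length at most $r$ at most doubles $L_{x,0}+L_{x,1}\|\nabla_xf\|$, and likewise $L_{y,0}+L_{y,1}\|\nabla_yf\|$. If $t$ is good, Lemma 4.3 shows that at most $\rho_t/r+2$ such moves lead from $y_t^*$ to $y_t$. Hence $\|h_t\|\le Ce^{\rho_t/r}$.

If $\|y_t-y_t^*\|>r$, then $\rho_t>r/2$ and $n_t^x=0$. Otherwise Lemma A.1(c) applies. In both cases, with $b_t=C(\sqrt\beta+\rho_te^{\rho_t/r})$,

$$
\|h_t-n_t^x-\nabla_t\|\le b_t+LD_t,\qquad\|h_t\|\le5G+b_t. \tag{14}
$$

**The good event.** Define $b_t$ by this formula for all $t\ge1$. Let $\tilde b_t^2$ be the average of $b_1^2,\dots,b_t^2$ with the weights of $\hat v_t$, and set $\nu_t=\|w_t\|+\bar b_t+\tilde b_t$.

If $\mathbb Ee^{Z^2/v}\le e$ and $p\ge1$, then

$$
\|Z\|_{L^p}\le C\sqrt{pv},\qquad\|e^{Z/r}\|_{L^p}\le e^{1+pv/(4r^2)}.
$$

The first is the usual sub-Gaussian moment bound. The second follows from $pZ/r\le Z^2/v+p^2v/(4r^2)$.

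Apply these bounds to the conclusions of Lemma 4.2 for $u$ and $w$, with $p=4\Lambda$. Since $\beta\Lambda\le1$, Hölder's inequality gives $\|b_t\|_{L^{2\Lambda}}\le C\sqrt{\Lambda\beta}$. Minkowski's inequality then gives $\|\nu_t^2\|_{L^\Lambda}\le C\Lambda\alpha_t$. Summing with (6) and applying Markov's inequality, we find that with probability at least $1-e^{-\Lambda}\ge1-\delta$,

$$
N':=\frac{2\eta}\lambda\sum_{t=1}^T\nu_t^2\le\frac{C\Lambda\eta\beta T}\lambda.
$$

Fix such an outcome. As in (12), $N'\le\psi/2$ for small $c_1,c_2$.

**Induction.** Suppose that $1,\dots,k$ are good, where $k\le T$. For $t<k$ we have $s_t\le D_{t+1}\le r$. So (14) and Lemma 4.4 give $\|\hat m_t-\nabla_t\|\le\nu_t+2LD_t$ for $t\le k$. Consequently, for small $c_2$,

$$
s_k\le\frac\eta\lambda(3G+\nu_k)\le3Gc_2+\sqrt{c_2\psi}\le r.
$$

By (14), each coordinate of $\sqrt{\hat v_t}+\lambda$ is at most $6G+\nu_t$. Considering $\nu_t\le G$ and $\nu_t>G$ separately, we get

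$$
\|\nabla_t\|_{H_t}^2\ge\frac\eta{7G}\big(\|\nabla_t\|^2-\nu_t^2\big).
$$

Lemma 4.5 and $\lambda\le G$ now yield

$$
\Phi(x_{k+1})-\Phi^*+\frac\eta{14G}\sum_{t=1}^k\|\nabla_t\|^2+\frac\lambda{4\eta}\sum_{t=1}^ks_t^2\le\Delta_1+N'\le\psi.
$$

By (11), $D_{k+1}^2\le8c_2\psi$, so $k+1$ is good for small $c_2$. At $k=T$, the average of $\|\nabla_t\|^2$ is at most $(14/C_2+Cc_1)\epsilon^2$, which is at most $\epsilon^2$ for small $c_1$. ∎

## Appendix E. Necessity of Strong Convexity in Assumption 3.4

We show that the dimension-free guarantee fails if the realizations are smooth but only their mean is strongly convex.

Let $x\in\mathbb R$ and $y\in\mathbb R^d$, with standard basis $\mathbf e_1,\dots,\mathbf e_d$. Let $S\mathbf e_i=\mathbf e_{i+1}$ for $i<d$, and $S\mathbf e_d=0$. Put

$$
A=\tfrac18(I-0.9S)^\top(I-0.9S),\qquad\mu=\tfrac1{1600},\qquad\varphi(y)=\sqrt{1+y^\top(I-A)y}.
$$

Then $2\mu I\preceq A\preceq I/2$, $\|\nabla\varphi\|\le1$, and $0\preceq\nabla^2\varphi\preceq I-A=\nabla^2\varphi(0)$. Take $f=\sin\langle\mathbf e_d,y\rangle$ without noise, and choose $g_\zeta$ uniformly from

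$$
g_+=\tfrac12y^\top Ay+\varphi(y),\qquad g_-=\tfrac12y^\top Ay-\varphi(y)-2\mu\sin x\,\sin\langle\mathbf e_1,y\rangle.
$$

Both functions are $1$-smooth with Lipschitz Hessians. Their mean is $\mu$-strongly convex in $y$, and all noise is bounded. Thus every printed assumption of GHL holds, with $l_{g,1}=1$ and constants independent of $d$.

Start at the origin, where $\nabla_yg_\pm=0$. There $I-\nabla^2_{yy}g_+=0$, the matrix $I-\nabla^2_{yy}g_-$ is tridiagonal, and $h$ is a multiple of $P_{1d}$. So $h=0$ unless some product of length at least $d-1$ uses only $g_-$. For every $Q$, this has probability at most $2^{2-d}$. AdamBO therefore stays at the origin for $T$ steps with probability at least $1-4T2^{-d}$.

However, $\Phi'(0)=\mu\,\mathbf e_1^\top A^{-1}\mathbf e_d=8\mu(0.9)^{d-1}$. Take $\epsilon=\Phi'(0)/2$. Since $0.9^{-4}<2$, any $T=\widetilde O(\epsilon^{-4})$ is $o(2^d)$. With probability tending to one as $d\to\infty$, no iterate is $\epsilon$-stationary.
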